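# Close Matches on the Generalized Propensity Score Force Model Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu et al. (2024) estimate a causal exposure-response function by nearest neighbor matching on the generalized propensity score (GPS). They establish asymptotic normality when the GPS is fitted by parametric maximum likelihood. We ask how far this guarantee extends to other, equally accurate scores.

Our main tool is a lower bound for all outcome-blind weightings of the $n$ units in the caliper. Suppose the outcome noise is normal, and the weights have effective sample size of order $n$ and balance the score to within $A$ ranks. Under overlap and growth conditions, the estimates from $K$ sufficiently distinct scores then span a range of order at least $A^{-1}\sqrt{\log K/n}$.

We develop the consequences in the normal linear exposure model with $q\ge2$ bounded log-concave covariates, sample size $N$ and caliper $\delta$.

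a) Perturbations of the exposure mean with Hölder smoothness $s$ and size barely above $1/n$ move the matching estimate by order at least $n^{-(s-q)_+/(2s)}$. Uniform consistency therefore fails for $s\le q$.

b) If $N\delta^2$ grows polynomially, the largest $t$-statistic over a root-$N$ neighborhood of the fitted coefficients is asymptotic to $\sqrt{d\log(N\delta^2)/3}$, for an explicit $d\in[q-1,q]$.

c) For the same calipers, weights with effective sample size of order $n$ can be stable over a root-$N$ neighborhood of the truth only if $A/\sqrt{\log N}\to\infty$.

Result b), and an upper bound matching a) up to a logarithm when $s>q$, assume that the outcome regression is a Lipschitz function of the exposure and the GPS.

## 1 Introduction

Matching is often preferred in observational studies for two reasons: 1) the matched set is built before outcomes are seen (Rubin, 2008); and 2) the resulting estimate is expected to depend little on modeling choices (Ho et al., 2007). Wu et al. (2024) bring this approach to continuous exposures. At each exposure level, they match every unit to the nearest unit inside an exposure caliper, where nearness is measured by the GPS of Hirano and Imbens (2004).

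Their Theorem 5 states that matching on a parametric maximum likelihood estimate of the GPS gives the same limit law as matching on the true GPS. They point to three ways of going further. They leave nonparametric GPS models for future work. They recommend choosing among specifications in the design stage, where outcomes are not used. They also argue that matching is less sensitive than weighting to small changes in the estimated GPS. Each of these raises the same question: over a set of working scores that are all very accurate, how much can the estimate vary?

For binary exposures, Abadie and Imbens (2006, 2016) developed the large sample theory of matching on covariates and on one fitted score. Lin et al. (2023) and He and Han (2023) let the number of matches diverge. Several authors have drawn attention to instability. King and Nielsen (2019) argue that propensity score matching can increase model dependence. Morucci et al. (2022) and Morucci and Rudin (2020) compute, for a given dataset, the range of results over matchings of similar quality.

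The closest result we know is Proposition 2 of the preprint *Quantile Treatment Effects by Propensity Score Matching* (2026). It constructs a deterministic array in which an $N^{-1/2}$ change of a logit coefficient moves a matching estimator by order $N^{-1/2}$, the order of one standard error. We are not aware of earlier results on how fast the range grows under random sampling, or of a lower bound that covers all closely balanced designs.

In this paper, we show that the range is an unbounded number of standard errors, and that it need not even tend to zero. A close match must adapt its weights to the chance gaps between neighboring scores. A tiny change of the score produces new gaps, and so forces new weights.

In Section 2, we state the assumptions. In Section 3, we define the designs and a measure of balance. In Section 4, we give the general lower bound and its nonparametric and parametric consequences. Section 5 is a discussion. All proofs are in the Supplementary Materials.

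## 2 The Generalized Propensity Score Model

We observe $N$ independent and identically distributed units $(\mathbf C_j,W_j,Y_j)$, with covariates $\mathbf C_j\in\mathbb R^q$, exposure $W_j$ and outcome $Y_j=Y_j(W_j)$. We fix an exposure level $w$. The estimand is $\mu(w)=E\{Y_j(w)\}$.

**Assumption 1 (Normal Outcome Noise).** For all $w'$, $Y_j(w')=\mu_{\mathbf C}(w',\mathbf C_j)+\sigma\xi_j$, where $\sigma>0$ and $\xi_j\sim\mathcal N(0,1)$ is independent of $(W_j,\mathbf C_j)$.

This assumption implies unconfoundedness. It places no restriction on the regression $\mu_{\mathbf C}$.

**Assumption 2 (Normal Linear Exposure).** The dimension $q\ge2$ is fixed, and $\mathbf C$ has a log-concave density with bounded support. Given $\mathbf C$, $W\sim\mathcal N\{m_0(\mathbf C),1\}$, where $m_0$ is affine and nonconstant. The caliper satisfies $\delta=o(N^{-1/3})$ and $N\delta\to\infty$.

This is the parametric example of Wu et al., with their conditions on the caliper. Overlap holds on every bounded exposure range. A working mean $m$ gives the working GPS
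$$e_m(w',\mathbf c)=\phi\{w'-m(\mathbf c)\},$$
where $\phi$ is the standard normal density. We identify $m$ with $e_m$.

**Assumption 3 (Smoothness).** $\mu_{\mathbf C}(w',\mathbf c)=\mu_{\rm GPS}\{w',e_{m_0}(w',\mathbf c)\}$, where $\mu_{\rm GPS}$ is Lipschitz in both arguments.

We use Assumption 3 for upper bounds, exact limits and Corollary 1. The lower bounds in Theorems 1, 2 and 4 do not need it.

We consider two classes of working means. Let $\mathcal L(\boldsymbol\theta,r)$ be the affine functions whose coefficient vector, including the intercept, is within distance $r$ of $\boldsymbol\theta$. The coefficient vector of $m_0$ is $\boldsymbol\theta_0$. With $\|\cdot\|_{C^s}$ the Hölder norm of order $s$, let
$$\mathcal H_s(\epsilon)=\{m_0+h:\ \|h\|_{C^s}\le1,\ \|h\|_\infty\le\epsilon\}.$$

## 3 Matching Framework

### 3.1 Designs and GPS Matching

Call unit $j$ a *donor* if $|W_j-w|\le\delta$. We condition on which units are donors, label them $1,\dots,n$, and treat $n$ as a nonrandom sequence. Under Assumption 2 we take $n\sim2N\delta f_W(w)$, where $f_W$ is the density of $W$. This relation holds in probability, so our results for GPS matching also hold unconditionally.

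**Definition 1 (Design).** A design assigns to each working score $e$ a vector $a(e)\in\mathbb R^n$ whose entries sum to one. The vector may depend on all exposures and covariates, and on their true law, but not on the outcomes. The estimate, and its *model dependence* over a class $\mathcal E$, are
$$\hat\mu(e)=\sum_{j\le n}a_j(e)Y_j,\qquad \Delta(\mathcal E)=\sup_{e,e'\in\mathcal E}|\hat\mu(e)-\hat\mu(e')|.$$

By *GPS matching* we mean the estimator in Theorem 5 of Wu et al., which has scale parameter $\lambda=1$. Each unit $i\le N$ supplies a template $(w,\mathbf C_i)$. The template is matched to the donor $j(i)$ that minimizes $|e(W_j,\mathbf C_j)-e(w,\mathbf C_i)|$, with ties going to the smallest index. The weight $a_j(e)$ is the fraction of templates matched to $j$.

### 3.2 Balance on the Score

Let $F_e$ be the distribution function of $e(W,\mathbf C)$ for a donor, assumed continuous. Define donor and template ranks by
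$$U_j^e=F_e\{e(W_j,\mathbf C_j)\},\qquad V_i^e=F_e\{e(w,\mathbf C_i)\}.$$
We measure imbalance by
$$D(e)=n\int_0^1\Big|\sum_{j\le n}a_j(e)1\{U^e_j\le u\}-\frac1N\sum_{i\le N}1\{V_i^e\le u\}\Big|\,du .$$
For any matching rule, $D(e)\le nN^{-1}\sum_i|V_i^e-U^e_{j(i)}|$. Thus $D(e)$ is at most the average distance from a template to its match, counted in ranks.

**Definition 2 (Tight Design).** Let $A=A_N\ge1$. A design is *$A$-tight* on $\mathcal E$ if
$$\lim_{\Lambda\to\infty}\limsup_N\ \sup_{e\in\mathcal E}P\{D(e)>\Lambda A\ \text{ or }\ n\|a(e)\|_2^2>\Lambda\}=0.$$

The requirement concerns one score at a time. Its second part says that the effective sample size is of order $n$. Lemma S.1 shows that GPS matching is 1-tight on the classes used in our proofs.

To measure how differently two scores arrange the donors, we put
$$\chi_p(e,e')=p^{-1}P\big(|U_1^e-U_2^e|\le p,\ |U_1^{e'}-U_2^{e'}|\le p\big).$$
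This is small when close neighbors under $e$ are rarely close neighbors under $e'$.

## 4 Asymptotic Properties

We write $X_N\gtrsim_p b_N$ if $\lim_{t\downarrow0}\limsup_NP(X_N\le tb_N)=0$. Our first result requires no particular exposure model.

**Theorem 1 (Lower Bound for All Designs).** *Let Assumption 1 hold and fix $\kappa,\Lambda\ge1$. There are $c_0=c_0(\Lambda)>0$ and an absolute constant $C$ with the following property.*

*Let $n\to\infty$ with $n^{3/2}\le\kappa N$. Let $A=A_N\ge1$ and $p=(64A)^2/n$. Let $\mathcal E$ be a nonrandom family of $K$ scores such that:*

*1) $P(V_N^e\in I)\le\kappa(|I|+n^{-1/2})$ for every $e\in\mathcal E$ and every interval $I$;*

*2) $\chi_p(e,e')\le c_0/A^2$ for all distinct $e,e'\in\mathcal E$;*

*3) $K\to\infty$, $K\ge A^3$ and $\log K\le c_0n/A^6$.*

*For any design, put $\mathcal G=\{e\in\mathcal E:D(e)\le A,\ n\|a(e)\|_2^2\le\Lambda\}$. Then, for every $t>0$,*
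$$\limsup_N P\Big\{|\mathcal G|\ge \frac K2,\ \ \Delta(\mathcal G)\le \frac{t\sigma}{A}\sqrt{\frac{\log K}{n}}\Big\}\le Ct^{2/3}.$$

Theorem 1 allows signed weights, any number of matches, and any use of the covariates beyond the score. It also allows the design to know the whole family $\mathcal E$ in advance.

**Theorem 2 (Nonparametric GPS).** *Let Assumptions 1–2 hold. Fix $s>0$, and let $\epsilon\to0$ with $n\epsilon\to\infty$.*

*(a) For GPS matching, and for every design that is 1-tight on $\mathcal H_s(\epsilon)$,*
$$\Delta\{\mathcal H_s(\epsilon)\}\gtrsim_p n^{-(s-q)_+/(2s)}.$$

*(b) If $s>q$ and Assumption 3 holds, GPS matching satisfies*
$$\sup_{m\in\mathcal H_s(\epsilon)}|\hat\mu(m)-\mu(w)|=O_p\big(\epsilon+n^{-(s-q)/(2s)}\log n\big).$$

Under Assumptions 1–3, GPS matching is therefore uniformly consistent over $\mathcal H_s(\epsilon)$ if and only if $s>q$. For every finite $s$, its range is polynomially many standard errors.

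The lower bound does not improve as $\epsilon$ decreases. When $N\delta^2\to\infty$, it holds for errors $\epsilon$ below the parametric rate $N^{-1/2}$. By comparison, normalized inverse GPS weights change by a factor $1+O(\epsilon)$ over the class. Their model dependence is thus $O_p(\epsilon)$ whenever $\mu_{\mathbf C}$ is bounded.

For the parametric model we obtain the exact constant. Let $p_X$ be the density of $X=w-m_0(\mathbf C)$, and define
$$\alpha=\int\frac{p_X(x)}{\phi(x)}\,\frac{p_X(x)}{p_X(x)+2p_X(-x)}\,dx\Big/\int\frac{p_X(x)}{\phi(x)}\,dx,$$
where the integrals run over $\{p_X>0\}$. Put
$$d=\begin{cases}q,&\alpha\le1-1/q,\\[2pt] \big\{\sqrt{\alpha(q-1)}+\sqrt{1-\alpha}\big\}^2,&\alpha>1-1/q.\end{cases}$$
We standardize by the conditional standard deviation of the estimate:
$$\mathcal T(m)=\frac{\hat\mu(m)-\mu(w)}{\sigma\|a(m)\|_2}.$$

**Theorem 3 (Exact Range with Parametric GPS).** *Let Assumptions 1–3 hold, with $N\delta^2\ge N^\gamma$ for some $\gamma>0$. Let $\hat{\boldsymbol\theta}=\boldsymbol\theta_0+O_p(N^{-1/2})$ and $1/\log N\le N^{1/2}r\le\log N$. For GPS matching,*
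$$\frac{\sup_{m\in\mathcal L(\hat{\boldsymbol\theta},r)}\mathcal T(m)}{\sqrt{\log(N\delta^2)}}\overset p\to\sqrt{\frac d3},\qquad \frac{\inf_{m\in\mathcal L(\hat{\boldsymbol\theta},r)}\mathcal T(m)}{\sqrt{\log(N\delta^2)}}\overset p\to-\sqrt{\frac d3}.$$

The factor $1/3$ is the share of the matching variance that comes from chance gaps. Of the $q+1$ coefficient directions, $q-1$ renew the gaps completely, and one only rescales the residuals.

The remaining direction matters because the exposure is continuous. The GPS takes the same value at residuals $x$ and $-x$, so a change of intercept slides two sets of donors past each other. This renews a fraction $1-\alpha$ of the gap variance. If $p_X$ is symmetric, then $\alpha=1/3$ and $d=q$. If $w$ is outside the range of $m_0(\mathbf C)$, then $\alpha=1$ and $d=q-1$.

**Theorem 4 (Imbalance Needed for Stability).** *Let Assumptions 1–2 hold, with $N\delta^2\ge N^\gamma$ for some $\gamma>0$. Let $1\le A=N^{o(1)}$ and $\mathcal L=\mathcal L(\boldsymbol\theta_0,N^{-1/2})$.*

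*(a) Every design that is $A$-tight on $\mathcal L$ has $\Delta(\mathcal L)\gtrsim_pA^{-1}\sqrt{\log N/n}$.*

*(b) Suppose that $\mu_{\mathbf C}$ is constant and $A^2/\log N\to\infty$. For every $L_N\to\infty$, some $A$-tight design has $\Delta(\mathcal L)=O_p(L_NA^{-1}\sqrt{\log N/n})$.*

Hence $\Delta(\mathcal L)=o_p(n^{-1/2})$ requires $A/\sqrt{\log N}\to\infty$, and this threshold cannot be raised. The design in (b) uses the true GPS and serves only to show sharpness.

Finally, extreme estimates can be reached without looking at outcomes.

**Corollary 1 (Outcome-Blind Selection).** *Let Assumptions 1–3 hold. Suppose $\xi_j=\varrho B_j+\sqrt{1-\varrho^2}\,\xi_j'$ with $0<\varrho\le1$, where $B_j,\xi_j'$ are independent standard normals, independent of $(W_j,\mathbf C_j)$. Suppose $B_j$ is a baseline variable available in the design stage. For GPS matching:*

*(a) If $N\delta^2\ge N^\gamma$ for some $\gamma>0$, there is an estimator of $\boldsymbol\theta_0$ that uses no outcomes, lies within $N^{-1/2}/\log N$ of the maximum likelihood estimator, and gives $\mathcal T/\sqrt{\log(N\delta^2)}\overset p\to\varrho\sqrt{d/3}$. The coverage of its Wald interval tends to zero.*

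*(b) If $s\le q$, $\epsilon\to0$ and $n\epsilon\to\infty$, there is a random $\tilde m\in\mathcal H_s(\epsilon)$, built from the true exposure law and the design-stage data, for which $\hat\mu(\tilde m)$ is inconsistent.*

## 5 Discussion

We have identified two limits on extending the theory of Wu et al.

First, maximum likelihood in their Theorem 5 cannot be replaced by an arbitrary asymptotically efficient estimator, even one that is blind to outcomes.

Second, a nonparametric version cannot follow from finite smoothness and a rate condition alone, for any rate slower than $1/n$. It must use how the score was fitted.

Changing the matching rule does not remove the model dependence while balance stays as close and the effective sample size stays of order $n$.

Our results concern the worst case over accurate scores. They do not contradict the theorem for the maximum likelihood estimator itself. Nor do they show that a particular learning algorithm fails, or that choosing the best balanced specification causes bias. They assume overlap, so they do not address the advantage of matching when GPS values are extreme.

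Several questions remain: non-normal outcome noise, upper bounds without Assumption 3, the logarithm in Theorem 2(b), and the effect of smoothing across exposure levels.

## Supplementary Materials

Constants $c,C>0$ may change from line to line and do not depend on $N$.

### S.1 Tools

For (T2) and the first two parts of (T3), see Boucheron et al. (2013).

**(T1)** (Witsenhausen, 1975.) Let $(I_k,I'_k)$ be independent, identically distributed pairs of indicators. The correlation between a function of $(I_k)_k$ and a function of $(I_k')_k$ is at most $|{\rm corr}(I_1,I_1')|$ in absolute value.

**(T2)** (McDiarmid's inequality.) A function of independent variables with bounded differences $b_k$ deviates from its mean by more than $t$ with probability at most $2\exp(-2t^2/\sum b_k^2)$.

**(T3)** Let $\xi$ be a standard normal vector.

- If $K$ vectors $x_k$ are pairwise at least $b$ apart, then $E\max_k\langle x_k,\xi\rangle\ge cb\sqrt{\log K}$ (Sudakov's inequality).
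- A $b$-Lipschitz function of $\xi$ has variance at most $b^2$, and deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2b^2)}$.
- Shifting a centered normal vector cannot increase its probability of lying in a symmetric convex set (Anderson, 1955).

**(T4)** (Chatterjee, 2005.) Suppose two centered normal vectors in $\mathbb R^K$ have increment variances that differ by at most $b$. Then their expected maxima differ by at most $\sqrt{b\log K}$.

**(T5)** (van der Vaart and Wellner, 1996, Theorems 2.7.1 and 2.14.1.)

- A Hölder ball of order $s$ on a cube in $\mathbb R^q$ has a sup-norm $\eta$-net of size at most $\exp(C\eta^{-q/s})$.
- For $n$ independent copies of $(G,U)$, the supremum over $u$ of the absolute centered average of $G1\{U\le u\}$ has second moment at most $CE(G^2)/n$.

### S.2 Proof of Theorem 1

The use of nearly orthogonal test functions is in the spirit of Roth's (1954) method in discrepancy theory.

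Put $M=np=(64A)^2$. Condition 3) gives $M^3=o(n)$. Regard $[0,1]$ as a circle, and let $n_e(t)$ count the donor ranks in the arc $[t,t+p]$. With $S_k\sim{\rm Bin}(k,p)$, define
$$\psi_0(z)=\max\Big\{-1,\min\Big(1,\frac{M-z}{4\sqrt M}\Big)\Big\},\qquad \psi=\psi_0-E\psi_0(1+S_{n-1}),$$
$$g_e(u)=\frac1p\int_{u-p}^u\psi\{n_e(t)\}\,dt .$$
The functions $\psi$ and $g_e$ take values in an interval of length 2 containing zero, and $g_e$ is $(2/p)$-Lipschitz. Set
$$v_e=n^{-1/2}\{g_e(U_j^e)\}_{j\le n},\qquad x_e=\sqrt n\,a(e),\qquad b=\frac1{32\sqrt M}.$$
Then $\|v_e\|_2\le2$.

**Step 1: balanced weights are correlated with $v_e$.** For fixed $u$,
$$Eg_e(u)=(1-p)\,E\{\psi_0(S_{n-1})-\psi_0(S_{n-1}+1)\}\ge\frac1{8\sqrt M}.$$
Indeed, by Chebyshev's inequality both arguments lie in $[M-4\sqrt M,M+4\sqrt M]$ with probability at least $3/4$, and $p\le1/3$ for large $n$. This mean does not depend on $u$.

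If $u,u'$ are more than $2p$ apart on the circle, the arcs containing them are disjoint. Then (T1) gives $|{\rm Cov}\{g_e(u),g_e(u')\}|\le p/(1-p)$. For other pairs the covariance is at most 1.

The ranks $V_i^e$ with $i>n$ are independent of the donors. By condition 1), the average of $g_e(V_i^e)$ over $i>n$ therefore has variance $O(p+n^{-1/2})=o(1/M)$. Including the first $n$ templates changes the average by at most $2n/N=o(M^{-1/2})$.

Call $e$ *typical* if $N^{-1}\sum_ig_e(V_i^e)\ge2b$. We have shown that each $e$ is typical with probability $1-o(1)$, uniformly in $e$. By Markov's inequality, at least $3K/4$ scores are typical with probability tending to one. For typical $e\in\mathcal G$, integration by parts gives
$$\langle x_e,v_e\rangle=\sum_ja_j(e)g_e(U_j^e)\ge2b-\frac2p\cdot\frac An=b. \tag{S.1}$$

**Step 2: the vectors $v_e$ are nearly orthogonal.** Let $e\ne e'$. Condition on donor 1, and fix arcs $[t,t+p]\ni U_1^e$ and $[t',t'+p]\ni U_1^{e'}$. By the choice of centering, $\psi\{n_e(t)\}$ and $\psi\{n_{e'}(t')\}$ have conditional mean zero. Their variances are at most 1.

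By (T1), their product has conditional mean at most $(P_2+p^2)/\{p(1-p)\}$. Here $P_2$ is the probability that donor 2 falls in both arcs. In that event, donor 2 is within circular distance $p$ of donor 1 under both scores. Wrapping around the circle has probability $p^2$ for each score. Averaging over $t,t'$ and donor 1 gives
$$E\langle v_e,v_{e'}\rangle\le\tfrac32\{\chi_p(e,e')+3p\}.$$

Now replace one donor $k$. The value $\psi\{n_e(t)\}$ changes by at most $1/(4\sqrt M)$. It changes only for $t$ in a set of length $2p$, and only if the arc holds at most $5M$ other donors. The total change of $g_e(U_j^e)$ over $j\ne k$ is thus at most
$$p^{-1}\cdot2p\cdot 5M/(4\sqrt M)\le3\sqrt M.$$
Hence $\langle v_e,v_{e'}\rangle$ has bounded differences $C\sqrt M/n$. By (T2), it exceeds its mean by $b^2/(16\Lambda)$ with probability at most $2\exp\{-cn/(\Lambda^2M^3)\}$.

For small $c_0$, conditions 2) and 3) and a union bound now show that, with probability tending to one,
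$$\langle v_e,v_{e'}\rangle\le b^2/(8\Lambda)\quad\text{for all }e\ne e'. \tag{S.2}$$

**Step 3: many weight vectors are far apart.** Work on the events of Steps 1–2 and on $\{|\mathcal G|\ge K/2\}$. At least $K/4$ members of $\mathcal G$ are typical.

Suppose that $k$ of them have $x_e$ within $b/4$ of a vector $x$ with $\|x\|_2^2\le\Lambda$. By (S.1), each has $\langle x,v_e\rangle\ge b/2$. Summing over them and using (S.2),
$$\frac{k^2b^2}4\le\Lambda\Big\|\sum_ev_e\Big\|_2^2\le4\Lambda k+\frac{k^2b^2}8 .$$
So $k\le32\Lambda/b^2$. Greedy selection then gives a $(b/4)$-separated set of vectors $x_e$, $e\in\mathcal G$, of size at least $cK/(\Lambda A^2)\ge cK^{1/3}/\Lambda$.

**Step 4: the range.** Condition on all exposures and covariates. Let
$$S=\max_{e,e'\in\mathcal G}\langle x_e-x_{e'},\xi\rangle,$$
and let $\rho$ be the diameter of $\{x_e:e\in\mathcal G\}$. By (T3), $ES\ge cb\sqrt{\log K}$ and ${\rm Var}\,S\le\rho^2$. Also, $S$ is at least the absolute value of a $\mathcal N(0,\rho^2)$ variable. For $u\le1/2$, therefore,
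$$P(S\le uES)\le\min\{4\rho^2/(ES)^2,\ uES/\rho\}\le(4u^2)^{1/3}.$$
The same final bound is trivial for $u>1/2$.

The vector $\{\hat\mu(e)\}_{e\in\mathcal G}$ is a fixed shift of $\{\sigma n^{-1/2}\langle x_e,\xi\rangle\}_{e\in\mathcal G}$. The set of vectors with range at most a given number is symmetric and convex. Anderson's inequality completes the proof. ∎

We will apply Theorem 1 to an $A$-tight design as follows. Given $\eta>0$, choose $\Lambda$ so that the limit superior in Definition 2 is below $\eta$. Use Theorem 1 with $\Lambda A$ in place of $A$. By Markov's inequality, $P(|\mathcal G|<K/2)\le2\eta$ for large $N$. It therefore suffices to construct a suitable family for each fixed $\Lambda$.

### S.3 Lemmas on GPS Matching

Assumption 2 is in force from now on. Rotate coordinates so that $m_0$ depends only on the first coordinate, with slope $\beta>0$. This changes Hölder norms by at most a constant factor. Let $\mathbf Z$ denote the other $q-1$ coordinates. Sup-norm distances are taken on a fixed cube containing the support.

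Call a class of means *regular* if, on this cube, its members are uniformly bounded, satisfy $\partial_1m\ge\beta/2$, and have uniformly Lipschitz $\partial_1m$. Shrinking balls of affine functions around $m_0$ are regular for large $N$. So is $\mathcal H_s(\epsilon)$ for $s\ge2$, since $\|\partial_1h\|_\infty\le C\sqrt\epsilon$ there.

Write
$$R_j=|W_j-m(\mathbf C_j)|,\qquad T_i=|w-m(\mathbf C_i)|.$$
These residuals lie in a fixed interval $[0,R_0]$. Let $P_m$ be the law of $R_1$, and let $Q_m$ be the law of $T_N$.

If $R_j<R_k$, a template strictly prefers $j$ to $k$ exactly when $T_i<{\rm mid}(R_j,R_k)$, where
$${\rm mid}(r,r')=\phi^{-1}[\{\phi(r)+\phi(r')\}/2]\ge0.$$
This function is increasing in each argument. It is also Lipschitz on $[0,R_0]^2$. Its derivative in $r$ is $r\phi(r)/\{2\,{\rm mid}\cdot\phi({\rm mid})\}$, and ${\rm mid}\ge cr$ because $\phi(0)-\phi(x)\asymp x^2$.

The midpoints of adjacent donors divide $[0,R_0]$ into cells. Let $l_j$ be the length of the cell of donor $j$.

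Let $a_j^\circ$ be the fraction of the templates $i>n$ that are matched to $j$. Then $\|a-a^\circ\|_1\le2n/N=O(\delta)$. Put
$$\bar a_j=\min(a_j^\circ,\tau),\qquad \tau=C_1\log n/n,$$
where $C_1$ is chosen in Lemma S.2. Note that $n\delta^2\to0$.

**Lemma S.1 (Overlap and Moments).** *The following hold uniformly over a regular class.*

*(a) $P_m$ and $Q_m$ have bounded densities, and $Q_m(G)\le CP_m(G)+C\delta$ for every Borel set $G$. In particular, condition 1) of Theorem 1 holds.*

*(b) For GPS matching, $ED(m)\le C$ and $En\|a(m)\|_2^2\le C$. The variables $(n\bar a_1)^2$ are uniformly integrable.*

*Proof.* (a) On each line parallel to the first axis, the density $f_{\mathbf C}$ is bounded and unimodal. So $f_{\mathbf C}/\partial_1m$ is bounded and has bounded variation on the line. Changing variables and integrating over lines, $w-m(\mathbf C)$ has a bounded density of bounded variation.

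Let $P^*$ be the law under which $W$ is uniform on the caliper and independent of $\mathbf C\sim f_{\mathbf C}$. Under $P^*$, the laws of $W-m(\mathbf C)$ and $w-m(\mathbf C)$ are then $O(\delta)$ apart in total variation. The donor law is within constant factors of $P^*$. The covariate density of a non-donor is $\{1+O(\delta)\}f_{\mathbf C}$. These facts give (a).

(b) No donor rank lies strictly between $V_i$ and $U_{j(i)}$. For $i>n$, independence gives $E|V_i-U_{j(i)}|\le2/n$. For $i\le n$, bound this distance by the largest uniform spacing, whose mean is $O(\log n/n)$. Hence $ED\le2+C\delta\log n$.

By (a), $Q_m$ is the sum of a measure bounded by $CP_m$ and a measure of mass $O(\delta)$. Label the templates $i>n$ accordingly, and write $a^\circ=a'+a''$.

Given the donors, $(N-n)a_j'$ is binomial. Its success probability is at most $C$ times the sum of the two uniform spacings next to $U_j$. Thus $E(na_j')^4\le C$. Also $E\|a''\|_1^2=O(\delta^2)$. Together these give $En\|a\|_2^2\le C$.

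By exchangeability, $E\min(na_1'',n\tau)^2\le Cn\tau\delta\to0$. With the fourth moment bound, this gives uniform integrability. ∎

**Lemma S.2 (Large Weights).** *Suppose a regular class has a $(1/n)$-net of size at most $e^H$, where $H\ge\log n$. For a large enough constant $C_1$,*
$$\sup_m\|a(m)-\bar a(m)\|_1=O_p(H/n+\delta).$$

*Proof.* Call a union of at most $k$ intervals with endpoints in $n^{-1}\mathbb Z\cap[-1,R_0+1]$ a $k$-set. There are at most $(Cn)^{2k}$ of them. Put $u_k=C(k\log n+H)/n$.

By Chernoff's bound and a union bound, with probability tending to one the following hold for all net points $m$, all $k\ge1$ and all $k$-sets $G$:

- If $G$ contains no donor residual, then $P_m(G)\le u_k$.
- The fraction of templates $i>n$ with $T_i\in G$ is at most $2Q_m(G)+u_k$.

Let $m'$ be within $1/n$ of a net point $m$, and let $J$ be a set of $k$ donors. Under $m'$, their cells are covered by the closures of at most $2k$ donor-free intervals.

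Shrinking these intervals by at most $3/n$ at each end gives a $2k$-set that is donor-free under $m$. Enlarging them by at most $3/n$ gives a $2k$-set that contains the $m$-residuals of all templates matched to $J$ under $m'$. The two sets differ by length $O(k/n)$. Lemma S.1(a) yields
$$\sum_{j\in J}a_j^\circ(m')\le C_1\{(k\log n+H)/n+\delta\}.$$
Take $J=\{j:a_j^\circ(m')>\tau\}$ and subtract $k\tau$. ∎

**Lemma S.3 (Continuity).** *Fix $m$ in a regular class, $\eta>0$ and $H\ge1$. With probability at least $1-2e^{-H}$, every $m'$ in the class with $\|m'-m\|_\infty\le\eta$ satisfies*
$$\|\bar a(m')-\bar a(m)\|_1\le C(n\eta+H/n)\log n .$$

*Proof.* Under $m$, call a donor *crowded* if another donor residual is within $2\eta$ of its own. Call a template *marginal* if it is within $C\eta$ of the midpoint of two adjacent donors.

Take a non-marginal template matched to $j$. Since ${\rm mid}$ is monotone and Lipschitz, under $m'$ the template still prefers $j$ to every $k$ with $|R_k-R_j|>2\eta$. So non-marginal templates move only between crowded donors. The distance to be bounded is therefore at most twice the fraction of marginal templates, plus $\tau$ times the number of crowded donors.

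Given the donors, the number of marginal templates $i>n$ is binomial with success probability at most $Cn\eta$.

Next, call a donor *late* if it is within $2\eta$ of a donor of smaller index. Revealing the donors in order shows that the number of late donors is stochastically at most ${\rm Bin}\{n,\min(1,Cn\eta)\}$. Donors that are not late are more than $2\eta$ apart, so each late donor is close to at most two of them. The number of crowded donors is thus at most three times the number of late donors.

Chernoff's bound for the two binomials finishes the proof. ∎

Under Assumption 3, comparing each template with its match gives
$$\Big|\sum_ja_j\mu_{\mathbf C}(W_j,\mathbf C_j)-\frac1N\sum_i\mu_{\mathbf C}(w,\mathbf C_i)\Big|\le C\Big(\delta+\|m-m_0\|_\infty+\sum_ja_jl_j\Big). \tag{S.3}$$
Here $\sum_ja_jl_j\le R_0(\tau+\|a-\bar a\|_1)$. Also $\max_{j\le n}|\xi_j|=O_p(\sqrt{\log n})$. Hence, for a class as in Lemma S.2 that lies within $\epsilon$ of $m_0$,
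$$\sup_m|\hat\mu(m)-\mu(w)-\sigma\langle\bar a(m),\xi\rangle|=O_p\big\{N^{-1/2}+\epsilon+(H/n+\delta)\sqrt{\log n}\big\}. \tag{S.4}$$
The same bound holds with $a$ in place of $\bar a$.

Finally, we relate ranks to residuals. For each $x$, the probability that $x$ lies between $R_1$ and $R_2$ while $|U_1-U_2|\le p$ is at most $p^2$. Integrating over $x$ gives
$$E\big[|R_1-R_2|\,1\{|U_1-U_2|\le p\}\big]\le R_0p^2.$$
Let primes refer to $m'$. By Markov's inequality, for every $L>0$,
$$\chi_p(m,m')\le\frac{2R_0}L+\frac1pP\big(|R_1-R_2|\le Lp,\ |R_1'-R_2'|\le Lp\big). \tag{S.5}$$

### S.4 Proof of Theorem 2

**(a)** Fix the constants $A,\Lambda$ of Theorem 1, so that $p\asymp1/n$. Put $s'=\max(s,q)\ge2$. We construct a regular family in $\mathcal H_s(\epsilon)$ that satisfies condition 2) and has $\log K\asymp n^{q/s'}$.

*The family.* Let $L$ be a large constant and $\eta$ a small one. Put $t=Lp$ and $k=\lceil4/\eta\rceil$. Divide the cube into $J^q$ equal subcubes. A *layer* consists of the $J^{q-1}$ subcubes with the same range of the first coordinate.

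Take a smooth bump with values in $[0,1]$ that is supported inside the unit cube and equals 1 on a plateau of volume $1-\eta$. Let $\Psi_\nu$ be its rescaling to subcube $\nu$. For a word $z\in\{1,\dots,k\}^{J^q}$, put
$$m_z=m_0+5t\sum_\nu z_\nu\Psi_\nu .$$
Take $J=\lfloor cn^{1/s'}\rfloor$, with $c$ small depending on $A,L,\eta$. Then the perturbations have $C^s$ and $C^2$ norms at most 1, and sup-norm $O(1/n)$. For large $N$ the $m_z$ form a regular subclass of $\mathcal H_s(\epsilon)$, with regularity constants independent of $A,L,\eta$.

For a pair of words, call a layer *bad* if $|z_\nu-z_\nu'|$ takes some one value on more than a fraction $\eta$ of it. For independent uniform words, each value has probability at most $2/k\le\eta/2$. By Hoeffding's inequality, the probability of more than $\eta J$ bad layers is at most
$$2^J\big(ke^{-\eta^2J^{q-1}/2}\big)^{\eta J}\le e^{-cJ^q}$$
for large $J$, since $q\ge2$. By a union bound, there are $K=\lfloor\exp(c'n^{q/s'})\rfloor$ words such that no pair has more than $\eta J$ bad layers. Decreasing $c'$ ensures condition 3).

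*Separation.* Fix a pair of these words, and let $E$ be the event in (S.5). Call donor 1 *exceptional* if $\mathbf C_1$ is in a bad layer, or is off the plateaus, or if $R_1<5kt$. This has probability at most $C\eta+o(1)$. Since $R_2$ has a bounded density, the exceptional case contributes at most $Ct\{\eta+o(1)\}$ to $P(E)$.

Otherwise $|R_1'-R_1|=5t|z_\nu-z_\nu'|$, where $\nu$ is the subcube containing $\mathbf C_1$. Condition on donor 2 and on $W_1$. The event $E$ then restricts $\mathbf C_1$ in three ways:

- The number $5t|z_\nu-z'_\nu|$ is within $2t$ of $|R_2'-R_2|$. This leaves at most one value of $|z_\nu-z_\nu'|$, and so at most a fraction $\eta$ of each layer that is not bad.
- The value $m_0(\mathbf C_1)$ is within $(5k+1)t=o(1/J)$ of $W_1\pm R_2$. This leaves at most four layers.
- On each line parallel to the first axis, $|R_1-R_2|\le t$ holds on a set of length at most $Ct$.

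The conditional density of $\mathbf C_1$ is bounded, so this case contributes at most $Ct\eta$.

By (S.5), $\chi_p\le C/L+CL\eta+o(1)$. Choosing first $L$ and then $\eta$ gives condition 2). Lemma S.1 gives condition 1), and shows that GPS matching is 1-tight on the family. Theorem 1 proves (a).

**(b)** Here $s>2$, so the class is regular. By (T5) and (S.4) with $H=Cn^{q/s}$, it suffices to bound $\sup_m|\langle\bar a(m),\xi\rangle|$.

Let $\eta_i=2^{-i}/n$ for $i\ge0$. Stop at the first index $I$ with $\eta_I\le n^{-2s/(s+q)}$. Take $\eta_i$-nets of size at most $\exp(C\eta_i^{-q/s})$. For $i\le I$ we have $\eta_i^{-q/s}/n\le Cn\eta_i$.

Apply Lemma S.3 at every net point, with $H$ a large multiple of $\eta_i^{-q/s}$. With probability tending to one, whenever $m'$ is within $\eta_i$ of a point $m$ of the $i$th net,
$$\|\bar a(m')-\bar a(m)\|_1\le Cn\eta_i\log n,\qquad \|\bar a(m')-\bar a(m)\|_2^2\le C\eta_i\log^2n .$$
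The second bound follows from the first because all entries lie in $[0,\tau]$.

Condition on the exposures and covariates, and link each net point to its nearest point in the preceding net. There are three contributions to the expected supremum:

- The coarsest net contributes $C\sqrt{\tau n^{q/s}}$, since $\|\bar a\|_2^2\le\tau$.
- The links contribute $C\log n\sum_i\eta_i^{(1-q/s)/2}$.
- The remainder beyond net $I$ contributes $Cn\eta_I\log^{3/2}n$, by the $\ell_1$ bound.

Since $n\eta_I\le n^{-(s-q)/(s+q)}$ and $s+q<2s$, each is $O(n^{-(s-q)/(2s)}\log n)$. ∎

### S.5 Proof of Theorem 3

Parametrize affine means near $m_0$ by $\vartheta=(t,b,\mathbf g)$, through
$$w-m(\mathbf C)=(1+t)(X+b+\mathbf g^T\mathbf Z).$$
This is a smooth local change of coordinates with a smooth inverse. Put $L=\lceil\log N\rceil$, and let $\Theta$ be the cube $\|\vartheta\|_\infty\le N^{-1/2}L^2$. For a donor, uniformly on $\Theta$,
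$$\frac{W-m(\mathbf C)}{1+t}=(W-w)+X+b+\mathbf g^T\mathbf Z+o(1/n), \tag{S.6}$$
because $n|t|\delta=O(N^{1/2}\delta^2L^2)\to0$.

Given $W$, the pair $(X,\mathbf Z)$ has a bounded density with bounded support. A linear change of variables therefore shows, for $\mathbf g\neq\mathbf g'$, that
$$\text{the joint density of }(R_1,R_1')\text{ is at most }C/\|\mathbf g-\mathbf g'\|. \tag{S.7}$$

Put $v=f_W(w)\int p_X/\phi$.

**Lemma S.4 (Correlation of the Weights).** *For nonrandom sequences $\vartheta,\vartheta'\in\Theta$, the limit of $En\langle\bar a(\vartheta),\bar a(\vartheta')\rangle$ is:*

*(i) $3v/2$, if $n(|b-b'|+\|\mathbf g-\mathbf g'\|)\to0$;*

*(ii) $v$, if $n\|\mathbf g-\mathbf g'\|\to\infty$;*

*(iii) $(1+\alpha/2)v$, if $\mathbf g=\mathbf g'$ and $n|b-b'|\to\infty$.*

*Proof.* The expectation equals $E\{n\bar a_1(\vartheta)\,n\bar a_1(\vartheta')\}$. By the uniform integrability in Lemma S.1, it suffices to find the joint limit law of the two factors.

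The density of $(X,\mathbf Z)$ is bounded and continuous almost everywhere. Dominated convergence gives the following for almost every $x$, along any $x_N\to x$. The density of the signed template residual at $x_N$ tends to $p_X(x)$. The density of the signed donor residual at $x_N$ tends to
$$f(x)=\phi(x)p_X(x)/f_W(w).$$
The law of a donor's covariates converges in total variation, and $X$ has density $f$ in the limit.

Condition on donor 1, with $X_1=x\ne0$ such that $f(x)>0$ and these limits hold at $\pm x$. By the Poisson limit of multinomial counts, each of the point sets
$$\{n(R_k-R_1)\}_{k\ge2},\qquad\{n(R_k'-R_1')\}_{k\ge2}$$
converges to a Poisson process of intensity $f(x)+f(-x)$. Jointly, the limits share a Poisson component carrying a fraction $\pi$ of the intensity, and are otherwise independent:

- In case (i), (S.6) gives $\pi=1$.
- In case (ii), (S.7) shows that a donor falls in bounded windows of both processes with probability $o(1/n)$. So $\pi=0$.
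- In case (iii), (S.6) shows that donors with residual near $x$ keep their offset from donor 1. Donors with residual near $-x$ have their offset moved by $\{2+o(1)\}n|b-b'|\to\infty$. So $\pi=p_X(x)/\{p_X(x)+p_X(-x)\}$.

Let $E_\pm,E_\pm'$ be the limiting gaps to the right and left of donor 1, scaled to have mean one. The two sides are independent. On each side,
$$P(E>u,E'>u')=e^{-u-u'+\pi\min(u,u')},\qquad\text{so}\qquad{\rm Cov}(E,E')=\frac\pi{2-\pi}.$$

Since $x\ne0$, the cell of donor 1 asymptotically takes half of each gap. Since $(N-n)/n\to\infty$, the sampling error of the template counts is negligible. Since $n\tau\to\infty$, so is the truncation. Hence
$$n\bar a_1(\vartheta)\ \Rightarrow\ \frac{f_W(w)}{\phi(x)}\cdot\frac{E_++E_-}2,$$
jointly with the primed version. The product of the two limits has conditional mean
$$\frac{f_W(w)^2}{\phi(x)^2}\Big\{1+\frac{\pi}{2(2-\pi)}\Big\}.$$
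Integrating against $f$ gives the three values. ∎

**Concentration.** Replacing a donor changes a bounded number of weights. So it changes $n\langle\bar a(\vartheta),\bar a(\vartheta')\rangle$ by at most $Cn\tau^2$. Replacing a non-donor changes it by at most $Cn\tau/N$.

By (T2), a deviation $u$ from the mean has probability at most $2\exp(-cnu^2/\log^4n)$. The inner products are therefore within $o_p(1)$ of their means, simultaneously over any nonrandom set of $N^{O(1)}$ parameters.

Condition on the exposures and covariates, and consider the Gaussian process
$$G(\vartheta)=\sqrt n\langle\bar a(\vartheta),\xi\rangle.$$
On the grids used below, its variances are $3v/2+o_p(1)$. Its increment variances are $o_p(1)$, $v+o_p(1)$ and $(1-\alpha)v+o_p(1)$ in cases (i), (ii) and (iii). These errors are uniform, because Lemma S.4 holds along all sequences. Put $\ell=\frac12\log(N\delta^2)\asymp\log N$.

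**Coarse grids.** In a *coarse grid* in $\Theta$, the coordinate $t$ is fixed. Each coordinate of $(b,\mathbf g)$ runs over a progression with step $L/n$ and $e^{\ell+O(\log L)}$ terms.

Up to $o_p(1)$, the increment variances of $G$ on such a grid are those of
$$G^*(\mathbf g,b)=\sqrt{v/2}\,\big(\sqrt\alpha\,\zeta_{\mathbf g}+\sqrt{1-\alpha}\,\zeta_{\mathbf g,b}\big),$$
where the $\zeta$'s are independent standard normals. This is the two-level generalized random energy model of Derrida (1985). Its maximum satisfies
$$\frac{\max G^*}{\sqrt{v\ell}}\overset p\to\max\{\sqrt\alpha\,y_1+\sqrt{1-\alpha}\,y_2:\ y_1^2\le q-1,\ y_1^2+y_2^2\le q\}=\sqrt d .$$

We recall the argument. The upper bound follows from union bounds for $\zeta_{\mathbf g}^2$ and for $\zeta_{\mathbf g}^2+\zeta_{\mathbf g,b}^2$. For the lower bound, fix $0<y_1<\sqrt{q-1}$. There are $e^{\{q-1-y_1^2+o_p(1)\}\ell}$ values of $\mathbf g$ with $\zeta_{\mathbf g}\ge y_1\sqrt{2\ell}$. The largest of their independent $\zeta_{\mathbf g,b}$ is asymptotic to $\sqrt{2(q-y_1^2)\ell}$.

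By (T4) and Gaussian concentration, it follows that
$$\max_{\rm grid}G=\{1+o_p(1)\}\sqrt{vd\ell}. \tag{S.8}$$
This holds simultaneously over any $L^{O(1)}$ nonrandom coarse grids. Indeed, each maximum deviates from its conditional mean by more than $\ell^{1/4}$ with probability at most $2e^{-c\sqrt\ell}$.

**Lower bound.** Tile $\Theta$ by $L^{O(1)}$ cubes of side $N^{-1/2}L^{-2}$, and place a coarse grid in each. With probability tending to one, $\mathcal L(\hat{\boldsymbol\theta},r)$ lies in $\Theta$ and contains one of these cubes. By (S.8), the supremum of $G$ over it is at least $\{1-o_p(1)\}\sqrt{vd\ell}$.

**Upper bound.** We pass from coarse grids to all of $\Theta$ in three steps.

1. Take the lattice in $\Theta$ with $t=0$ and step $1/(nL)$ in $(b,\mathbf g)$. It is a union of $L^{2q}$ coarse grids, so (S.8) bounds $G$ on it.
2. Take a lattice in $\Theta$ with step $n^{-2}$ in all coordinates. Each of its $N^{O(1)}$ points forms a pair of type (i) with a point of the first lattice. The corresponding increments of $G$ have variance $o_p(1)$, so their maximum is $o_p(\sqrt\ell)$.
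3. Apply Lemma S.3 at each point of the second lattice, with $\eta=Cn^{-2}$ and $H=C\log N$. With probability tending to one, every $\bar a(\vartheta)$ is within $C\log^2n/n$ in $\ell_1$ of its value at a lattice point. This changes $G$ by $o_p(1)$.

The supremum of $G$ over $\mathcal L(\hat{\boldsymbol\theta},r)$ is therefore $\{1+o_p(1)\}\sqrt{vd\ell}$.

**Conclusion.** Step 3 and Lemma S.2 also give $n\|a(\vartheta)\|_2^2\overset p\to3v/2$ uniformly on $\Theta$. With $H=C\log N$ and $\epsilon=CN^{-1/2}L^2$, the remainder in (S.4) is $o_p(\sqrt{\ell/n})$. Thus
$$\sup\mathcal T=\{1+o_p(1)\}\sqrt{2d\ell/3},$$
as claimed. The same argument applied to $-G$ gives the infimum. ∎

### S.6 Proof of Theorem 4

**(a)** Fix $\Lambda$, so that $p=N^{o(1)}/n$. In the notation of S.5, take $t=b=0$. Let $\mathbf g$ run over the lattice of step $N^{\gamma/4}/n$ in the ball of radius $N^{-1/2}$. Then $cN^{\gamma/4}\le K\le N^q$, so condition 3) of Theorem 1 holds.

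By (S.5) and (S.7), $\chi_p\le C/L+CL^2p/\|\mathbf g-\mathbf g'\|$ for every $L>0$. Optimizing over $L$,
$$\chi_p\le C\big(p/\|\mathbf g-\mathbf g'\|\big)^{1/3}\le N^{-\gamma/12+o(1)}.$$
This gives condition 2). Lemma S.1 gives condition 1), and Theorem 1 applies.

**(b)** We post-stratify inverse GPS weights. Let $a_j^0$ be $1/n$ times the density of $P^*$ with respect to the donor law, evaluated at donor $j$. Then $a_j^0\le C/n$, and $a^0$ does not depend on $m$.

First let $m$ belong to a $(1/n)$-net of $\mathcal L$ of size $N^{O(1)}$. Divide the rank scale into $S=\lfloor n/A^2\rfloor$ equal strata. Let $n_k$ be the number of donors in stratum $k$.

Consider the signed measure with mass $a_j^0$ at each $U_j$ and mass $-1/N$ at each $V_i$. Let $d_k$ be its mass on stratum $k$. Let $g_k$ be the supremum of its absolute mass over initial segments of that stratum. Put $\Gamma=n\sum_kg_k^2$.

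This measure is the sum of three parts: a centered weighted empirical measure of the donors, a centered empirical measure of the non-donors, and a remainder. By the proof of Lemma S.1(a), the remainder has total variation $O(\delta)$. Applying (T5) in each stratum gives
$$E\Gamma\le C(1+n\delta^2)\le C.$$

If $\Gamma\le L_N^2$ and all $n_k\ge A^2/2$, set $a_j=a_j^0-d_k/n_k$ for donors in stratum $k$. Otherwise set $a_j=a_j^0+(1-\sum_ia_i^0)/n$. The weights sum to one in both cases.

The first case has probability at least $1-C/L_N^2-ne^{-A^2/8}\to1$. In that case every stratum is exactly balanced, and
$$n\|a-a^0\|_2^2\le\frac{2\Gamma}{A^2},\qquad D\le\frac{2n}S\sum_kg_k\le3A\sqrt\Gamma .$$

For $m$ outside the net, use the weights of the nearest net point. By Lemma S.1(a), all ranks move by $O(1/n)$. So $D$ changes by at most $C(1+\|a\|_1)\le C(1+\sqrt n\|a\|_2)$. The design is therefore $A$-tight.

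The design takes $N^{O(1)}$ values. Those from the first case are within $\sqrt2L_N/(A\sqrt n)$ of $a^0$ in $\ell_2$. The single value from the second case is within $O_p(1/n)$ of $a^0$. Since $\mu_{\mathbf C}$ is constant,
$$\Delta(\mathcal L)\le2\sigma\max_m|\langle a(m)-a^0,\xi\rangle|=O_p\big(L_NA^{-1}\sqrt{\log N/n}\big).\qquad∎$$

### S.7 Proof of Corollary 1

**(a)** Let $\hat{\boldsymbol\theta}$ be the maximum likelihood estimator. Choose $m$ to maximize $\langle a(m),B\rangle/\|a(m)\|_2$ over $\mathcal L(\hat{\boldsymbol\theta},N^{-1/2}/\log N)$. The criterion takes finitely many values and uses no outcomes.

Theorem 3, applied with outcome $B$, shows that the maximum is $\{1+o_p(1)\}\sqrt{d\log(N\delta^2)/3}$. The selected weights are independent of $\xi'$, so $\langle a,\xi'\rangle/\|a\|_2$ is standard normal. By (S.4), the regression contributes $o_p(\sqrt{\log N})$ to $\mathcal T$. This proves (a).

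**(b)** Use the family of S.4, with constants $A,\Lambda$ so large that $P(|\mathcal G|\ge K/2)\ge3/4$. Let $\tilde m$ maximize $|\langle a(m),B\rangle|$ over $\mathcal G$, and put $\tilde m=m_0$ if $\mathcal G$ is empty.

By Theorem 1 with outcome $B$, this maximum exceeds a positive constant with probability at least $1/2$ for large $N$. On $\mathcal G$ we have $\|a\|_2\le\sqrt{\Lambda/n}$. Hence $\langle a(\tilde m),\xi'\rangle=o_p(1)$, and the right side of (S.3) tends to zero. On that event,
$$\hat\mu(\tilde m)-\mu(w)=\sigma\varrho\langle a(\tilde m),B\rangle+o_p(1),$$
so $\hat\mu(\tilde m)$ is inconsistent. ∎
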